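# Test Error Estimation and Method Selection after Arbitrary Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method tuned on all $n$ observations leaves no data on which to test it, and a copy tuned on fewer observations can behave very differently. We show that when the labels are noisy, no data need be set aside. Our procedures replace about $\sqrt n$ observations, one at a time, by randomly labeled points, and then run an online learner backward along this sequence. We assume nothing about the stability or complexity of the methods.

With some unlabeled data, the actual test error of any binary classification method can be estimated at rate $n^{-1/8}$. The exponent is optimal in $L^4$. For squared loss, any $M$ methods can be combined to match the best of them, tuned on all $n$ observations, within order $\log M/\sqrt n$. This rate is minimax optimal. Both tasks are impossible with noiseless labels.

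## 1 Introduction

Tuning makes the validation error optimistic. Guan (2018) motivated her corrections for this with a decision problem: a heavily tuned method reports a smaller error than a lightly tuned one, and we must decide which to use. Her estimates have bias $o(1/\sqrt n)$ for a fixed number of candidate models, provided the candidates are separated or the selection is randomized. The problem is most serious when the amount of tuning is not limited. Can we then estimate the test error of the model that was actually selected? Can we do as well as the best of several tuned methods?

The available general answers concern a modified method. Nested cross-validation (Varma and Simon, 2006) evaluates a copy trained on fewer observations. General oracle inequalities for cross-validation compare with such copies too (van der Vaart et al., 2006; Maillard et al., 2021). Randomization evaluates a copy trained on noisier data (Tian Harris, 2016; Oliveira et al., 2024).

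Results about the original method use additional structure. Test error estimation uses stability (Bayle et al., 2020; Lei, 2025). Aggregation at rate $\log M/n$ is known for fixed predictors (Audibert, 2009; Høgsgaard et al., 2026) and affine estimators (Leung and Barron, 2006; Bellec, 2018). Bellec and Zhang (2021) treat Lipschitz estimators. Without assumptions there are impossibility theorems (Gastpar et al., 2024; Luo and Barber, 2024).

In this paper, we replace all assumptions on the methods by one assumption on the data: the labels are noisy. We obtain three rates.

| Task | Rate | Optimality |
|---|---|---|
| Estimate the test error of the tuned model | $n^{-1/8}$ | in $L^4$, up to $\sqrt{\log n}$ |
| Match the best method by averaging | $\log M/\sqrt n$ | for squared loss |
| Match the best method by picking one | $\sqrt{\log M}/n^{1/4}$ | over bounded losses |

The idea is as follows. Replacing one observation by a randomly labeled point frees a test point, and changes the law of the data by only $O(1/\sqrt n)$. We repeat exactly this step many times. The state of an online learner then has almost the same law before and after its last update, so its usual guarantee on average over rounds holds in the last round. In that round the methods see the original data.

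The ingredients have precedents. Axelrod et al. (2020) hide artificial observations in a sample, and Haghtalab et al. (2022) use randomly labeled points in online learning. Scoring a point before training on it is progressive validation (Blum et al., 1999). Our online updates are gradient descent (Cesa-Bianchi et al., 1996) and fixed share (Herbster and Warmuth, 1998). To our knowledge, the passage to the last round and the resulting rates are new.

Section 2 describes the procedures, and Section 3 gives upper and lower bounds. Section 4 constructs confidence intervals. Section 5 treats fixed design regression, where our step becomes Guan's randomization. The proofs are in the appendix.

## 2 Estimation and selection by relabeling

Let $D$ consist of $n\ge2$ i.i.d. observations $(x_i,y_i)$ from $F$, and let $z=(x,y)\sim F$ be an independent test point. A *method* $\mathcal A$ is any measurable map from data sets of size $n$ to predictors. It includes all of its own tuning. For a real-valued loss, write $L(f,z)=L(f(x),y)$ and
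$$\mathrm{Err}(f)=E_zL(f,z),\qquad \mathrm{Err}(\mathcal A)=E\,\mathrm{Err}(\mathcal A(D)).$$
We assume that these expectations exist and are finite.

Fix a distribution $G(\cdot\mid x)$ of artificial labels. For binary labels the default is a fair coin. Throughout,
$$T=\lceil\sqrt n\,\rceil,\qquad \rho=1/T,\qquad \gamma=T^{-1/2}.$$

---
**The relabeling chain**

1. Draw $t$ uniformly from $\{0,\dots,T-1\}$ and set $D_0=D$.
2. For $s=1,\dots,t$, choose a uniformly random position of $D_{s-1}$. Let $z_s$ be the point in that position.
3. Form $D_s$ by replacing $z_s$ with $(\tilde x,\tilde y)$, where $\tilde x$ is a fresh unlabeled covariate and $\tilde y\sim G(\cdot\mid\tilde x)$.
---

A position that already holds an artificial point is treated like any other. In Guan's sample splitting setting, $D$ is the validation set and $\mathcal A$ picks from a list of trained models. A step then changes one row of the error matrix, and no model is refitted.

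### 2.1 Test error estimation

Let $y\in\{0,1\}$ and $0\le L\le1$. Put $\mu(x)=P(y=1\mid x)$ and $\phi_f(x)=L(f(x),1)-L(f(x),0)$. For a guess $\nu$ of $\mu$ with values in $[0,1]$, define
$$\mathrm{Err}_\nu(f)=E_x\big[L(f(x),0)+\nu(x)\phi_f(x)\big].$$
Then $\mathrm{Err}_\mu(f)=\mathrm{Err}(f)$. The guess need not be close to $\mu$. It only has to be accurate in the direction $\phi_f$.

---
**Test error estimation for $f=\mathcal A(D)$**

1. Generate the chain and start with $\nu\equiv1/2$.
2. For $s=t,t-1,\dots,1$, let $\phi=\phi_{\mathcal A(D_s)}$ and $(x,y)=z_s$. Update
$$\nu(\cdot)\leftarrow\operatorname{clip}_{[0,1]}\big[\nu(\cdot)+\gamma\,\{y-\nu(x)\}\,\phi(x)\,\phi(\cdot)\big].$$
3. Let $\widehat Q$ be the average of $L(f(x),0)+\nu(x)\phi_f(x)$ over $T$ fresh unlabeled covariates.
---

### 2.2 Selection among $M$ methods

---
**Selection among $\mathcal A_1,\dots,\mathcal A_M$, for $M\ge2$**

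1. Input $\eta>0$. Generate the chain and start with $w_k=1/M$.
2. For $s=t,t-1,\dots,1$, let $\ell_k=L(\mathcal A_k(D_s),z_s)$. Update
$$v_k=\frac{w_ke^{-\eta\ell_k}}{\sum_jw_je^{-\eta\ell_j}},\qquad w_k\leftarrow(1-\rho)v_k+\frac\rho M.$$
3. The procedure $\mathcal A_{\rm avg}$ returns $\sum_kw_k\mathcal A_k(D)$. The procedure $\mathcal A_{\rm pick}$ returns $\mathcal A_k(D)$ with probability $w_k$.
---

## 3 Error analysis

Expectations include the randomness of the procedures.

**Assumption 3.1.** The distribution $G(\cdot\mid x)$ has a density $r(x,\cdot)$ with respect to $F(\cdot\mid x)$, and $\operatorname{Var}_F r(x,y)\le\kappa^2$.

For binary labels and a fair coin, the variance equals $E[1/\{4\mu(1-\mu)\}]-1$. This is at most $1/(4\epsilon)$ if $\epsilon\le\mu\le1-\epsilon$. If a real response has conditional density at least $c$ on $[0,1]$, the uniform $G$ allows $\kappa^2=1/c$. The procedures of Section 2 do not use $\kappa$.

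**Lemma 3.2.** *Under Assumption 3.1, let $R=n^{-1}\sum_ir(x_i,y_i)$. For every bounded measurable $g$,*
$$E\,g(D_1,z_1)=E[R\,g(D,z)],\qquad ER=1,\qquad \operatorname{Var}R\le\kappa^2/n.\tag{1}$$

Indeed, given the chosen position $i$, the points of $(D_1,z_1)$ are independent. All have law $F$ except the $i$th, which has density $r$. Averaging over $i$ gives (1).

### 3.1 Estimation

**Theorem 3.3.** *Suppose that the labels are binary, $0\le L\le1$, and Assumption 3.1 holds. Then for every method $\mathcal A$,*
$$E\big[\widehat Q-\mathrm{Err}(\mathcal A(D))\big]^2\le(1+\kappa)\,n^{-1/4}.$$

### 3.2 Selection

For averaging we use a standard curvature condition (compare Juditsky et al., 2008).

**Assumption 3.4.** For all $x$, all predictions $a_1,\dots,a_M$ and all probability vectors $w$,
$$E\Big[L\Big(\sum_kw_ka_k,y\Big)\,\Big|\,x\Big]\le E\Big[-\frac1\eta\log\sum_kw_ke^{-\eta L(a_k,y)}\,\Big|\,x\Big].$$

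This holds whenever $e^{-\eta L}$ is concave in the prediction. By Lemma A.2 it also holds for squared loss with bounded predictions, bounded mean and sub-Gaussian noise. For binary labels, that lemma gives $\eta=1/33$.

**Theorem 3.5.** *Suppose that Assumption 3.1 holds, and let $\mathcal A_1,\dots,\mathcal A_M$ be any methods.*

*(a) Under Assumption 3.4,*
$$\mathrm{Err}(\mathcal A_{\rm avg})\le\min_k\mathrm{Err}(\mathcal A_k)+\frac{4(1+\kappa^2)}{\eta}\,\frac{\log M}{\sqrt n}.$$

*(b) If $0\le L\le1$ and $\eta=\sqrt{\log M}/n^{1/4}$, then*
$$\mathrm{Err}(\mathcal A_{\rm pick})\le\min_k\mathrm{Err}(\mathcal A_k)+5(1+\kappa^2)\frac{\sqrt{\log M}}{n^{1/4}}.$$

**Remark 3.6.** Theorem 3.5 needs no unlabeled sample if the weights may depend on the test covariate. Store that covariate as part of $D$. At each step, use the stored covariate as $\tilde x$, and then store the covariate of $z_s$ in its place. Identity (1) holds with the same $R$, and the proof is unchanged.

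### 3.3 Lower bounds

For $0\le\epsilon<1/2$, let $\mathcal F_\epsilon$ be the class of distributions with binary labels and $\epsilon\le\mu\le1-\epsilon$. Put
$$\theta=\tfrac12-\epsilon,\qquad b_n=1+\sqrt{n\epsilon(1-\epsilon)}\,\log\frac{1-\epsilon}{\epsilon},$$
with $b_n=1$ when $\epsilon=0$.

**Theorem 3.7.** *There is a universal $c>0$ such that the following hold, even for procedures that know the methods and the covariate distribution.*

*(a) Let the loss be 0–1 loss. There is a finite list of classifiers such that, if $\mathcal A$ picks one with the smallest error on $D$, every estimator $\widetilde Q$ satisfies*
$$\sup_{F\in\mathcal F_\epsilon}P\big(|\widetilde Q-\mathrm{Err}(\mathcal A(D))|\ge\theta/2\big)\ge c/b_n.$$

*(b) Let the loss be squared loss. There are $M$ methods such that every procedure $\widetilde{\mathcal A}$ satisfies*
$$\sup_{F\in\mathcal F_\epsilon}\Big\{\mathrm{Err}(\widetilde{\mathcal A})-\min_k\mathrm{Err}(\mathcal A_k)\Big\}\ge c\,\theta^2\min\Big\{1,\frac{\log M}{b_n}\Big\}.$$

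*(c) Let $n\ge5$. There are a finite label set, a loss with values in $\{0,1\}$, a distribution $G$ and $M$ methods with the following property. Every procedure that picks one of the methods has excess error at least $c\min\{1,\sqrt{\log M}/n^{1/4}\}$ for some $F$ satisfying Assumption 3.1 with $\kappa=1$.*

For fixed $\epsilon>0$, the minimax cost of not knowing the best tuned method is therefore of exact order $\min\{1,\log M/\sqrt n\}$ under squared loss. For $\epsilon=0$, the bounds in (a) and (b) do not decrease with $n$, even when $M=2$. The noise assumption cannot be dropped.

**Remark 3.8.** Comparison with methods tuned on fewer observations is a much weaker guarantee, even with noisy labels. In the example behind (b), with a suitable list size, one method has error within $0.1\theta^2$ of the optimum. Every procedure with $n-C_\epsilon\sqrt n$ observations has average excess error at least $0.9\theta^2$ in the same example.

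## 4 Confidence interval construction

We return to the setting of Section 2.1 and suppose that the covariate distribution is known. To control large errors, we keep a finitely supported distribution $\Pi$ over guesses $\nu$. The construction adapts the experts of Ben-David et al. (2009) and the balancing step of defensive forecasting (Vovk et al., 2005).

Fix $u\in(0,1]$ and put $\psi(b)=\frac12\operatorname{sign}(b)(|b|-u)_+$. Let $\hat a(\Pi,f)$ be the smallest root in $[0,1]$ of
$$\int\psi\big(\mathrm{Err}_\nu(f)-a\big)\,d\Pi(\nu)=0.\tag{2}$$
A root exists because the left side is continuous, nonnegative at $0$ and nonpositive at $1$.

---
**Test error estimation at resolution $u$**

1. Generate the chain and start with all mass on $\nu\equiv1/2$.
2. For $s=t,\dots,1$, let $f=\mathcal A(D_s)$ and $\hat a=\hat a(\Pi,f)$.
   - Multiply the mass of each $\nu$ by $1+\psi(\mathrm{Err}_\nu(f)-\hat a)\{L(f,z_s)-\hat a\}$.
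   - From each $\nu$, move a fraction $\rho/2$ of its mass to each of $\operatorname{clip}_{[0,1]}(\nu\pm u\phi_f)$.
3. Return $\widehat Q_u=\hat a(\Pi,\mathcal A(D))$.
---

The multipliers are at least $1/2$, and by (2) they preserve the total mass.

**Theorem 4.1.** *Under Assumption 3.1, for every method $\mathcal A$,*
$$P\big(|\widehat Q_u-\mathrm{Err}(\mathcal A(D))|>4u\big)\le\frac{(1+\kappa)\log(6T)}{u^4\sqrt n}.\tag{3}$$
*There is also an estimator $\widehat Q^*$, not depending on $\kappa$, such that for a universal $C$,*
$$E\big[\widehat Q^*-\mathrm{Err}(\mathcal A(D))\big]^4\le C(1+\kappa)\frac{\log^2n}{\sqrt n}.$$

Given $\kappa$, setting the right side of (3) equal to $\alpha$ yields an interval $\widehat Q_u\pm4u$ with finite-sample coverage $1-\alpha$. By Theorem 3.7(a), no estimator has fourth moment of smaller order than $1/\sqrt n$ over $\mathcal F_\epsilon$. For fixed $\epsilon>0$, the minimax $L^4$ rate is thus $n^{-1/8}$, up to a factor $\sqrt{\log n}$.

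## 5 Extension to fixed design

Let $D=y\sim N(\mu,\sigma^2I_n)$ with $\sigma$ known. Write $\langle a,b\rangle=n^{-1}\sum_ia_ib_i$, and let $|\cdot|$ be the corresponding norm. Suppose that $|\mu|\le1$. A method is now any measurable map from $\mathbb R^n$ to the unit ball, and $\mathrm{Err}(f)=\sigma^2+|f-\mu|^2$.

We replace relabeling by
$$D_s=D_{s-1}+\xi_s/\sqrt n,\qquad z_s=D_{s-1}-\sqrt n\,\xi_s,$$
with independent $\xi_s\sim N(0,\sigma^2I_n)$. This is the randomization of Tian Harris (2016) and Guan (2018) at level $1/n$, applied repeatedly. No unlabeled data are needed.

For selection, use $L(f,z)=|f-z|^2-n\sigma^2$ and $\eta=1/(32+8\sigma^2)$. For estimation, start at $\nu=0$. For $s=t,\dots,1$, put $f_s=\mathcal A(D_s)$ and replace $\nu$ by the projection of $\nu+\gamma\langle f_s,z_s-\nu\rangle f_s$ onto the unit ball. With $f=\mathcal A(y)$, return
$$\widehat Q=|f|^2-2\langle f,\nu\rangle+|y|^2.$$

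**Theorem 5.1.** *For arbitrary methods, $E[\widehat Q-\mathrm{Err}(\mathcal A(y))]^2\le C_\sigma n^{-1/4}$, and*
$$\mathrm{Err}(\mathcal A_{\rm avg})\le\min_k\mathrm{Err}(\mathcal A_k)+64(4+\sigma^2)\frac{\log M}{\sqrt n}.$$
*Conversely, let $\sigma=3$ and let $n$ exceed a universal constant. There are $M$ methods for which every procedure has worst-case excess error at least $c\min\{1,\log M/\sqrt n\}$.*

## 6 Discussion

Label noise limits how abruptly the behavior of a method can change as real observations are replaced by artificial ones. We have shown that this alone is enough to evaluate and compare arbitrarily tuned methods without withholding data from them.

The cost is about $\sqrt n$ runs of each method. The construction of Section 4 may also store exponentially many guesses. The rates are worst-case rates, and we have not studied numerical performance.

Two gaps remain. The optimal mean squared error of estimation lies between the orders $n^{-1/2}$ and $n^{-1/4}$. Also, Theorem 3.7(c) uses a large label set, so picking one method may be cheaper for binary labels.

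## Appendix A: Proofs

Each procedure starts from a fixed state $S_0$ and applies an update $S\leftarrow U(S,D_s,z_s)$ for $s=t,\dots,1$. Let $S_t$ be the result for a given depth $t$. Let $S_t^+=U(S_t,D,z)$ be the state after one further, hypothetical, update on the test point. All the upper bounds rest on the next lemma.

**Lemma A.1.** *Suppose that (1) holds, and let $h$ be a function of the state with $0\le h\le H$. It may depend on $F$. Then*
$$E\,h(S_{t+1})=E[R\,h(S_t^+)]\tag{4}$$
*and*
$$\frac1T\sum_{t=0}^{T-1}E\big[h(S_t)-h(S_t^+)\big]\le\frac{h(S_0)}T+\frac{H\kappa}{2\sqrt n}.\tag{5}$$

*Proof.* Given a data set $d$ and a point $\zeta$, run the procedure at depth $t$ from $d$, and then apply $U(\cdot,d,\zeta)$. Let $g(d,\zeta)$ be the expected value of $h$ at the result.

Every step of the chain follows the same rule with fresh randomness. Hence $Eh(S_{t+1})=Eg(D_1,z_1)$. Also $g(D,z)=E[h(S_t^+)\mid D,z]$. So (1) gives (4).

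Since $E(R-1)_+=\frac12E|R-1|\le\kappa/(2\sqrt n)$, equation (4) implies
$$Eh(S_{t+1})\le Eh(S_t^+)+\frac{H\kappa}{2\sqrt n}.$$
Summing over $t$ gives (5). ∎

### Proof of Theorem 3.3

Norms and inner products are those of $L^2$ of the covariate distribution. Take $h(\nu)=\|\nu-\mu\|^2$, so that $H=1$ and $h(S_0)\le1/4$. Put
$$f=\mathcal A(D),\qquad \nu=S_t,\qquad \Delta=\mathrm{Err}(f)-\mathrm{Err}_\nu(f)=\langle\phi_f,\mu-\nu\rangle.$$
The residual $\xi=\{y-\nu(x)\}\phi_f(x)$ at the test point has $|\xi|\le1$ and $E_z\xi=\Delta$. Clipping does not increase $h$, so
$$E_z\,h(S_t^+)\le E_z\|\nu+\gamma\xi\phi_f-\mu\|^2\le h(S_t)-2\gamma\Delta^2+\gamma^2.$$
With $t$ uniform, (5) gives
$$E\Delta^2\le\frac1{2\gamma}\Big(\gamma^2+\frac1{4T}+\frac{\kappa}{2\sqrt n}\Big)=\frac5{8\sqrt T}+\frac{\kappa\sqrt T}{4\sqrt n}.$$
Given $f$ and $\nu$, the estimate $\widehat Q$ has mean $\mathrm{Err}_\nu(f)$ and variance at most $1/(4T)$. Add this variance and use $\sqrt n\le T\le2\sqrt n$. ∎

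### Proof of Theorem 3.5

We first prove an elementary inequality. For $0<v\le1$, $R\ge0$ and $d=(R-1)_+$,
$$\log v-R\log\Big((1-\rho)v+\frac\rho M\Big)\le2\rho+d\log M+\frac{d^2}{7\rho}.\tag{6}$$
Put $a=(1-\rho)v$ and $b=\rho/M$, so that $a+b\le1$. If $R\le1$, the left side is at most $\log(v/a)=-\log(1-\rho)\le2\rho$.

If $R>1$, concavity of the logarithm and $R\log R\ge d$ give
$$R\log(a+b)\ge\log(Ra)+d\log\frac{Rb}d\ge\log a+d\log\frac{eb}d.$$
The left side of (6) is then at most $2\rho+d\log M+d\log\{d/(e\rho)\}$. The bound $\log(x/e)\le x/e^2\le x/7$ proves (6).

Now fix $k$. Let $w=S_t$ and $\ell_j=L(\mathcal A_j(D),z)$, and let $v$ be the intermediate weights in the update from $S_t$ to $S_t^+$. Put
$$\Phi_t=E\log\frac1{w_k},\qquad \bar\ell_t=-\frac1\eta\log\sum_jw_je^{-\eta\ell_j}.$$
Then $\eta(\bar\ell_t-\ell_k)=\log v_k-\log w_k$. All states have weights at least $\rho/M$, so (4) applies to $h(w)=\log(1/w_k)$. It gives
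$$\eta\,E(\bar\ell_t-\ell_k)=\Phi_t-\Phi_{t+1}+E\Big[\log v_k-R\log\Big((1-\rho)v_k+\frac\rho M\Big)\Big].$$
Apply (6) and average over $t$. We have $\Phi_0=\log M$, $\Phi_T\ge0$, $Ed\le\kappa/(2\sqrt n)$ and $Ed^2\le\kappa^2/n$. Hence
$$\frac\eta T\sum_{t<T}E(\bar\ell_t-\ell_k)\le\frac{\log M+2}T+\frac{\kappa\log M}{2\sqrt n}+\frac{\kappa^2T}{7n}\le4(1+\kappa^2)\frac{\log M}{\sqrt n}.$$
Part (a) follows from Assumption 3.4. For (b), Hoeffding's lemma gives $\sum_jw_j\ell_j\le\bar\ell_t+\eta/8$, and we substitute the value of $\eta$. ∎

**Lemma A.2.** *In a Euclidean space, let $a_1,\dots,a_M$ and $\mu$ lie in the unit ball. Suppose that $Ee^{\langle g,y-\mu\rangle}\le e^{\tau^2|g|^2/2}$ for all $g$. Then the inequality of Assumption 3.4 holds for $L(a,y)=|a-y|^2$ with $\eta=1/(32+4\tau^2)$.*

*Proof.* Put $\bar a=\sum_kw_ka_k$, $g_k=a_k-\bar a$ and $u_k=-2\eta\langle g_k,\bar a-\mu\rangle$. Then $|u_k|\le1/4$, $u_k^2\le\eta|g_k|^2/2$ and $\sum_kw_ku_k=0$. Moreover,
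$$Ee^{-\eta\{L(a_k,y)-L(\bar a,y)\}}\le e^{u_k-\eta|g_k|^2+2\eta^2\tau^2|g_k|^2}\le e^{u_k-u_k^2}\le1+u_k.$$
Average with the weights $w_k$ and apply Jensen's inequality to the logarithm. ∎

### Proof of Theorem 4.1

Put $\beta=u^{-2}\log(6T)\ge2$ and
$$h(\Pi)=-\log\int e^{-\beta\|\nu-\mu\|^2}d\Pi(\nu).$$
Then $0\le h\le\beta$ and $h(S_0)\le\beta/4$. Let $\Pi=S_t$, $f=\mathcal A(D)$ and $\hat a=\hat a(\Pi,f)$. Put $\Delta=\mathrm{Err}(f)-\hat a$ and $\psi_\nu=\psi(\mathrm{Err}_\nu(f)-\hat a)$.

Call $\nu$ *bad* if $|\langle\phi_f,\nu-\mu\rangle|>u$. For a bad $\nu$, one of the two moves reduces $\|\nu-\mu\|^2$ by at least $u^2$. Since $(\rho/2)e^{\beta u^2}=3$, the update multiplies the contribution of $\nu$ to the integral by at least
$$K_\nu=\big[1+\psi_\nu\{L(f,z)-\hat a\}\big]\big[1-\rho+3\cdot\mathbb 1(\nu\text{ bad})\big].$$
We claim that every $\nu$ satisfies
$$E_z\log K_\nu\ge\tfrac14|\Delta|\,(|\Delta|-2u)_+-2\rho.\tag{7}$$
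If $\nu$ is bad, then $\log K_\nu\ge\log(3/2)>1/4$, which suffices because $|\Delta|\le1$.

Otherwise $\mathrm{Err}_\nu(f)-\hat a$ is within $u$ of $\Delta$. It follows that
$$\psi_\nu\Delta\ge0,\qquad \tfrac12(|\Delta|-2u)_+\le|\psi_\nu|\le\tfrac12|\Delta|.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$E_z\log K_\nu\ge\psi_\nu\Delta-\psi_\nu^2-2\rho\ge\tfrac12|\psi_\nu\Delta|-2\rho.$$
This proves (7).

Let $\widetilde\Pi$ be the probability measure proportional to $e^{-\beta\|\nu-\mu\|^2}\Pi$. By Jensen's inequality, $h(S_t)-h(S_t^+)\ge\int\log K_\nu\,d\widetilde\Pi$. Combining (5) and (7) gives
$$2u^2P(|\Delta|>4u)\le\frac2T+\frac\beta{4T}+\frac{\beta\kappa}{2\sqrt n},$$
which implies (3).

For the second claim, let $J=\lceil\frac18\log_2n\rceil$. For $0\le j\le J$, put $u_j=2^{-j}$ and let $I_j$ be the interval $\widehat Q_{u_j}\pm4u_j$. Define $\widehat Q^*$ as the midpoint of the last nonempty intersection $I_0\cap\dots\cap I_j$.

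The interval $I_0$ always covers the target. If $I_j$ is the first to miss it, the error is at most $16u_j$. If none misses, the error is at most $8u_J$. By (3), the fourth moment is at most
$$\frac{8^4+16^4J(1+\kappa)\log(6T)}{\sqrt n}.\qquad∎$$

### Proof of Theorem 3.7

We use a random coding argument (see Polyanskiy et al., 2010). Let $x_{ij}$, for $i\le n$ and $j\le m$, be independent fair signs. Let $J$ be uniform on $\{1,\dots,m\}$, and draw $y_i$ from a density $p(\cdot\mid x_{iJ})$. Write $\bar p$ for the average of $p(\cdot\mid1)$ and $p(\cdot\mid-1)$. The posterior of $J$ is
$$\pi_j=\frac{\Lambda_j}{\sum_l\Lambda_l},\qquad \Lambda_j=\prod_i\frac{p(y_i\mid x_{ij})}{\bar p(y_i)}.$$
Let $nI$ and $nV$ be the mean and variance of $\log\Lambda_J$. Put
$$W=5\sqrt{nV}+8,\qquad a(m)=E\pi_J=E\sum_j\pi_j^2.$$

**Lemma A.3.** *If $\log m\le nI-W$, then $a(m)\ge0.9$. If $\log m\ge nI+W$, then $a(m)\le0.1$.*

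*Proof.* By Chebyshev's inequality, $|\log\Lambda_J-nI|\le5\sqrt{nV}$ with probability at least $0.96$.

Given $J$, its column and the labels, every other $\Lambda_j$ has mean one. In the first case, Jensen's inequality therefore gives
$$a(m)\ge E\frac{\Lambda_J}{\Lambda_J+m}\ge\frac{0.96}{1+e^{-8}}.$$

The average $\bar\Lambda=m^{-1}\sum_j\Lambda_j$ is the density of the data with respect to the law under which labels and signs are independent. Hence $P(\bar\Lambda\le e^{-4})\le e^{-4}$. Since $\pi_J=\Lambda_J/(m\bar\Lambda)$, the second case gives $a(m)\le0.04+2e^{-4}$. ∎

Now put
$$m_0=\max\{1,\lfloor e^{nI-W}\rfloor\},\qquad m_i=m_0M^i,\qquad N_0=\Big\lceil\frac{2W+1}{\log M}\Big\rceil.$$
Then $a(m_0)\ge0.9$, using $a(1)=1$ if $m_0=1$. Also $\log m_{N_0}\ge nI+W$. So some $m=m_i$ satisfies
$$a(m)-a(Mm)\ge\frac{0.8}{N_0}\ge0.4\min\Big\{1,\frac{\log M}{2W+1}\Big\}.\tag{8}$$
For (a) and (b), take $x$ uniform on sign vectors and $\mu(x)=\frac12+\theta x_J$. Then $1+\sqrt{nV}=b_n$, so $2W+1\le17b_n$.

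*Part (b).* The coordinates of $x$ are orthonormal. With $m$ coordinates, the Bayes excess squared error is therefore
$$\theta^2E\sum_j\{\pi_j-\mathbb 1(j=J)\}^2=\theta^2\{1-a(m)\}.$$
Take $Mm$ coordinates, divided into $M$ groups of size $m$. Let $\mathcal A_k$ be the posterior mean of $\mu$ computed as if $J$ were uniform on group $k$. If that posterior is undefined, let it predict $1/2$.

Averaged over $J$, the method of the correct group has excess error $\theta^2\{1-a(m)\}$. Every procedure has average excess error at least $\theta^2\{1-a(Mm)\}$. So (8) proves (b).

Remark 3.8 follows by taking $m_0$ coordinates and applying Lemma A.3 at sample sizes $n$ and $n-d$, where $dI\ge2W+1$.

*Part (a).* Take $M=2$ in (8), and use the $2m$ classifiers $\mathbb 1(x_j=1)$. The selected index $j^*$ maximizes $\pi_j$. Its test error is $\epsilon$ if $j^*=J$, and $1/2$ otherwise. Every estimator therefore errs by at least $\theta/2$ with average probability at least $E\omega$, where
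$$\omega=\min\{\pi_{j^*},1-\pi_{j^*}\}.$$
Let $p_k$ be the posterior mass of group $k$. For $j$ in that group, $\pi_j(1-p_k)\le\pi_j(1-\pi_j)\le\omega$. Omitting groups with $p_k=0$,
$$a(m)-a(2m)=E\sum_{k=1}^2\frac{1-p_k}{p_k}\sum_{j\in\text{group }k}\pi_j^2\le2E\omega.$$
Now apply (8).

*Part (c).* We use secret sharing (Shamir, 1979). Let $q\ge4n^2$ be prime, and put
$$\mathcal W=\{s\in\mathbb Z:|s-n/2|\le\sqrt n\},\qquad \lambda^2=\min\Big\{\frac14,\frac{\log M}{24\sqrt n}\Big\}.$$
Draw $k^*$ uniformly from $\{1,\dots,M\}$. Given $k^*$, draw independent bits $b_{s,k}$ for $s\in\mathcal W$ and $k\le M$. Their mean is $\frac12-\lambda$ if $k=k^*$, and $\frac12$ otherwise. Let $g_{s,k}(x)$ be $b_{s,k}x^s$ plus an independent uniform polynomial over $\mathbb F_q$ of degree less than $s$.

These polynomials define $F$. The covariate is uniform on $\mathbb F_q$. The label is a blank symbol with probability $1/2$, and is otherwise the array $(g_{s,k}(x))_{s,k}$. Taking $G$ to be the point mass at the blank gives $\kappa=1$. A prediction is a triple $(s,k,a)$. Its loss is one if the label is not blank and $y_{s,k}\ne a$, and zero otherwise.

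Let $N$ count the distinct covariates in $D$ with nonblank labels. If $N\notin\mathcal W$, all methods make the same default prediction. Otherwise $\mathcal A_k$ interpolates the observed $(N,k)$ entries by a polynomial $\hat g$ of degree less than $N$, and predicts $(N,k,\hat g(x))$.

The difference $g_{N,k}-\hat g$ is $b_{N,k}$ times the monic polynomial whose roots are those $N$ covariates. So the loss of $\mathcal A_k$ is $b_{N,k}$ at a nonblank test point outside them, and zero at every other test point.

Condition on all covariates and on which labels are blank, and suppose that $N\in\mathcal W$. For $s\ge N$, the observed values of $g_{s,k}$ are uniform and independent of the bits. The chosen index $\hat k$ is thus a randomized function of the bits with $s<N$. Hence
$$E[b_{N,\hat k}-b_{N,k^*}]=\lambda\,P(\hat k\ne k^*).$$
Let $Z_k$ be the likelihood ratio of those bits under $k^*=k$ against fair bits, and let $E_0$ denote expectation for fair bits. Since $|\mathcal W|\le3\sqrt n$,
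$$E_0Z_k^2\le(1+4\lambda^2)^{3\sqrt n}\le\sqrt M.$$
Consequently
$$P(\hat k=k^*)\le\frac1ME_0\max_kZ_k\le\frac1M\Big(\sum_kE_0Z_k^2\Big)^{1/2}\le M^{-1/4}<0.85.$$

All $n+1$ covariates are distinct with probability at least $3/4$. By Chebyshev's inequality, the number of nonblank labels in $D$ lies in $\mathcal W$ with probability at least $3/4$. Independently, the test label is nonblank with probability $1/2$. The conditional excess over $\mathcal A_{k^*}$ is never negative, so its average is at least $0.15\lambda/4$. Some $F$ has at least this excess. ∎

### Proof of Theorem 5.1

Let $z\sim N(\mu,(n+1)\sigma^2I_n)$ be independent of $y$, so that $E_zL(f,z)=\mathrm{Err}(f)$. The vectors $D_1$ and $z_1$ are jointly Gaussian and uncorrelated, and $z_1$ has the law of $z$. Let $R$ be the density of the law of $D_1$ with respect to that of $y$. Then
$$ER^2=(1-n^{-2})^{-n/2}\le1+1/n.$$
So (1) holds with $\kappa=1$. Lemma A.2 applies with $\tau^2=2\sigma^2$, and the proof of Theorem 3.5(a) gives the selection bound.

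For estimation, take $h(\nu)=|\nu-\mu|^2\le4$ and $\Delta=\langle f,\mu-\nu\rangle$. The residual $\langle f,z-\nu\rangle$ has mean $\Delta$ and second moment at most $4+2\sigma^2$. As in the proof of Theorem 3.3,
$$2\gamma\,E\Delta^2\le\gamma^2(4+2\sigma^2)+\frac1T+\frac2{\sqrt n}.$$
The estimation error is $2\Delta+|y|^2-E|y|^2$, and $\operatorname{Var}|y|^2\le(4\sigma^2+2\sigma^4)/n$. This gives the stated bound.

For the lower bound, use Lemma A.3 with $\mu=x_{\cdot J}$ and $p(\cdot\mid b)=N(b,9)$. Here $I\le\frac12\log(1+\frac19)\le\frac1{18}$, and $V$ is a finite constant. Let $B(m)$ be the Bayes risk for estimating $\mu$ when the columns are known. It is nondecreasing in $m$, because revealing a random subset of columns containing $J$ reduces the problem to a smaller one.

If $J'$ is a draw from the posterior, then
$$B(m)=\tfrac12E|x_{\cdot J}-x_{\cdot J'}|^2,\qquad P(J'=J)=a(m).$$
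Squared distances between columns are at most $4$. By Hoeffding's inequality, another column lies within distance $1$ of $x_{\cdot J}$ with probability at most $me^{-n/8}$. Thus
$$\tfrac12\{1-a(m)-me^{-n/8}\}\le B(m)\le2\{1-a(m)\}.$$
For large $n$ this gives $B(m_0)\le0.2$ and $B(m_{N_0})\ge B(\lceil e^{nI+W}\rceil)\ge0.4$. So some $m=m_i$ has $B(Mm)-B(m)\ge0.2/N_0$.

Take the $M$ groupwise posterior means as the methods, as in Theorem 3.7(b). The gap between the two Bayes risks is at least $0.2/N_0$ on average over the columns, and hence for some fixed choice of columns. ∎
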